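# A Short Convergence Proof for the Asynchronous Bundle-Trust-Region Method in Dual Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Kim, Petra, and Zavala that their asynchronous bundle-trust-region method, run with zero tolerance, converges to the Lagrangian dual bound of a stochastic mixed-integer program. As in their setting, the scenario sets are nonempty and bounded, the trust-region radii lie between two positive constants, and cuts are deleted and radii enlarged only at serious steps. Each worker must eventually reply, but no bound on the delays is needed. The proof rests on two inequalities, one combined with Dini's theorem and the other with the divergence of the harmonic series. It uses no polyhedral structure, error bound, or dual optimal solution. It covers every norm, every rule for selecting trial points, and both static and dynamic allocation of subproblems.

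**Key words.** dual decomposition, bundle methods, trust regions, asynchronous algorithms, Dini's theorem

**AMS subject classifications.** 49M27, 65K05, 90C15, 90C25

## 1. Introduction

A two-stage stochastic mixed-integer program with scenarios $j\in J:=\{1,\dots,N\}$ can be written as

$$
\min\Big\{\sum_{j\in J}p_j(c^Tx_j+q_j^Ty_j)\;:\;\sum_{j\in J}H_jx_j=0,\quad (x_j,y_j)\in G_j\ \ (j\in J)\Big\}. \tag{1}
$$

The $n$ linear equations force the first-stage decisions $x_j$ to agree. Each $G_j$ is a nonempty bounded set described by linear inequalities and integrality conditions, and is therefore compact. Dual decomposition [1] prices the equations with a multiplier $\lambda\in\mathbb R^n$. This gives the finite concave functions

$$
D_j(\lambda):=\min_{(x,y)\in G_j}\big\{p_j(c^Tx+q_j^Ty)+\lambda^TH_jx\big\},\qquad D:=\sum_{j\in J}D_j, \tag{2}
$$

and the lower bound $z_{LD}:=\sup_\lambda D(\lambda)$ for (1).

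Kim, Petra, and Zavala [9] maximize $D$ by a bundle-trust-region (BTR) method whose master process does not wait for all the subproblems (2) to be solved. Their main result [9, Theorem 3.3] is that the values of $D$ at the trust-region centers tend to $z_{LD}$. They first show that only finitely many cuts exist. They then trace delayed trial points back to the iterations that produced them, in order to find violated cuts. Finally, they estimate the predicted increase by an auxiliary line search toward a maximizer $\lambda^*$. Passing to the limit in that estimate requires control of the distance from the centers to $\lambda^*$, which the preprint does not supply. We know of no other proof for this algorithm.

The closest earlier analysis is that of Linderoth and Wright [10] for stochastic linear programs. They control the distance to the solution set through the weak sharp minimum property of polyhedral functions. Liu, Eberhard, and Luo [11] extend the synchronous method of [10] to convex functions that attain their minimum. Asynchronous bundle methods with level or proximal stabilization are analyzed in [7, 4, 2].

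Our proof keeps the usual distinction between serious and null steps and shortens the treatment of each.

- If the center stops moving, we compare every model with the *limit* of the models. The limit is exact at every trial point generated and tested after the last move, whenever its cuts arrived. This replaces both the count of cuts and the search for violated ones.
- After $k$ serious steps, the center has moved a distance $O(k)$. A persistent optimality gap therefore forces a gain of order at least $1/k$ at the next serious step, and these gains are not summable. No error bound, bound on the iterates, or maximizer is needed, and the model need not be exact at the center.

The ingredients have precedents. Compactness arguments for cutting planes go back to Kelley [8]. Monotone sequences of models on a compact set are used in dual dynamic programming to absorb a fixed lag in the model index [5, 6]. The concavity estimate along a segment is the idea of [10, Lemma 2] and [9, Lemma 2.3]. Comparison with an arbitrary point in place of an optimal one is classical [3], and Richtárik and Qian [12] use it for ball-constrained steps in general norms. Our contribution is to combine these ideas into a short, complete proof for the asynchronous method.

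Section 2 states the algorithm and proves the theorem. Section 3 checks that the variants in [9] are covered and discusses the assumptions. Section 4 concludes.

## 2. The Asynchronous Bundle-Trust-Region Algorithm

Let $(x,y)$ be any optimal solution of subproblem $j$ in (2) at a point $\mu$. The affine function
$$\lambda\mapsto p_j(c^Tx+q_j^Ty)+\lambda^TH_jx$$
is called a *cut*. It is at least $D_j$ everywhere and equals $D_j$ at $\mu$.

Iterations are indexed by $(k,l)$. *Major iteration* $k$ consists of the iterations $(k,0),(k,1),\dots$, which share the center $\lambda^k$. At iteration $(k,l)$ the master holds a finite nonempty set $\mathcal B_j^{k,l}$ of cuts for each scenario. These define the model

$$
m_{k,l}(\lambda):=\sum_{j\in J}\ \min_{\phi\in\mathcal B_j^{k,l}}\phi(\lambda)\ \ge\ D(\lambda). \tag{3}
$$

Fix any norm on $\mathbb R^n$. Given a radius $\Delta_{k,l}$, the trial point and the predicted increase are

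$$
\lambda^{k,l}\in\arg\max\{m_{k,l}(\lambda):\|\lambda-\lambda^k\|\le\Delta_{k,l}\},\qquad v_{k,l}:=m_{k,l}(\lambda^{k,l})-D(\lambda^k). \tag{4}
$$

Trial points await evaluation in a queue of finite capacity $\bar\Lambda\ge1$. Entries are labeled by the iteration that created them. Queuing a point creates finitely many *tasks*, which together solve all $N$ subproblems at that point. Each task is open to a fixed nonempty subset of the finite set $\Pi$ of workers.

### 2.1. Algorithmic Steps

The parameters are $\xi\in(0,1)$, $\epsilon\ge0$, $0<\underline\Delta\le\bar\Delta<\infty$, and $1\le\underline\Pi\le|\Pi|$.

**Algorithm A.** Start at iteration $(0,0)$ with a center $\lambda^0$, a radius $\Delta_{0,0}\in[\underline\Delta,\bar\Delta]$, one cut per scenario, an empty queue, and all workers idle. Iteration $(k,l)$ proceeds as follows.

1. *Master.* Compute (4). Stop if $v_{k,l}\le\epsilon(1+|D(\lambda^k)|)$.
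2. *Queue.* If the queue is not full, add $\lambda^{k,l}$ to it.
3. *Workers.* Give each idle worker any unassigned task that is open to it. If there is none, have it solve some subproblems at $\lambda^{k,l}$. Collect replies until at least $\underline\Pi$ workers are idle.
4. *Test.* If some entries have had all their tasks answered, remove one such entry $\hat\lambda$ from the queue and test whether
$$D(\hat\lambda)\ge D(\lambda^k)+\xi v_{k,l}. \tag{5}$$
5. *Serious step.* If a test was made and passed, set $\lambda^{k+1}:=\hat\lambda$ and choose $\Delta_{k+1,0}\in[\underline\Delta,\bar\Delta]$. Keep any part of the queue and any finite nonempty set of cuts for each scenario. Go to iteration $(k+1,0)$.
6. *Model update.* Otherwise, add all cuts collected in step 3 to the model, choose $\Delta_{k,l+1}\in[\underline\Delta,\Delta_{k,l}]$, and go to iteration $(k,l+1)$.

We assume throughout that, unless the algorithm stops, **the reply to every job is collected after finitely many iterations**.

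### 2.2. Convergence Analysis

We use two textbook facts.

- A finite concave function on $\mathbb R^n$ is continuous [13, Corollary 10.1.1].
- (Dini's theorem.) If continuous functions decrease pointwise to a continuous function on a compact set, then they converge uniformly on it [14, Theorem 7.13].

Call a major iteration *endless* if it contains infinitely many iterations. We first check that the queue cannot jam, a point left implicit in [9].

**Lemma 2.1.** *If major iteration $k$ is endless, then the entry $\lambda^{k,l}$ is queued and tested for infinitely many $l$.*

*Proof.* Suppose that only finitely many tests occur. Then eventually nothing leaves the queue, so the queue becomes constant, and it is nonempty by step 2. Every worker is idle infinitely often, so the finitely many tasks of this queue are all assigned and then answered. Step 4 now makes another test, a contradiction. Hence infinitely many entries are tested, and at most $\bar\Lambda$ of them predate major iteration $k$. ∎

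**Lemma 2.2.** *If major iteration $k$ is endless, then $v_{k,l}\to0$ as $l\to\infty$, and infinitely many distinct cuts are generated.*

*Proof.* By step 6, the models and the radii are nonincreasing in $l$. Hence so are the numbers $v_{k,l}$, which are positive by step 1. The limit $m_\infty:=\inf_l m_{k,l}\ge D$ is finite and concave, so it is continuous. By Dini's theorem,

$$
e_l:=\max\{m_{k,l}(\lambda)-m_\infty(\lambda):\|\lambda-\lambda^k\|\le\bar\Delta\}\longrightarrow0 .
$$

Suppose that $\lambda^{k,l}$ is tested at iteration $(k,l')$, where $l'\ge l$. Its cuts for all $N$ scenarios enter the model in step 6, so $m_\infty(\lambda^{k,l})=D(\lambda^{k,l})$. Since the test fails,

$$
v_{k,l}-e_l\ \le\ D(\lambda^{k,l})-D(\lambda^k)\ <\ \xi v_{k,l'}\ \le\ \xi v_{k,l}. \tag{6}
$$

By Lemma 2.1, we thus have $0<(1-\xi)v_{k,l}<e_l$ for infinitely many $l$. So the monotone sequence $v_{k,l}$ tends to zero. With finitely many distinct cuts we would have $e_l=0$ for all large $l$, which the same inequality excludes. ∎

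**Theorem 2.3.** *Run Algorithm A with $\epsilon=0$, and assume that every job is eventually answered. If the sequence of centers is infinite, then $D(\lambda^k)$ increases to $z_{LD}$. If it is finite, then its last member maximizes $D$.*

*Proof.* The values $D(\lambda^k)$ increase by step 1 and (5), so it suffices to show that their supremum is $z_{LD}$. If it is not, there are $\mu\in\mathbb R^n$ and $\delta>0$ such that $D(\mu)\ge D(\lambda^k)+\delta$ for every center $\lambda^k$.

Each new center is a trial point, so it lies within $\bar\Delta$ of some earlier center. By induction, $\|\mu-\lambda^k\|\le(k+1)R$, where $R:=\|\mu-\lambda^0\|+\bar\Delta$. Put
$$\alpha_k:=\frac{\underline\Delta}{(k+1)R}\in(0,1].$$
The point $\lambda^k+\alpha_k(\mu-\lambda^k)$ lies in every trust region of major iteration $k$. By (3), (4), and the concavity of $D$, every iteration $(k,l)$ satisfies

$$
v_{k,l}\ \ge\ D\big(\lambda^k+\alpha_k(\mu-\lambda^k)\big)-D(\lambda^k)\ \ge\ \alpha_k\delta. \tag{7}
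$$

So the algorithm never stops, and by Lemma 2.2 no major iteration is endless. Every major iteration therefore ends in a serious step, and (5) and (7) give $D(\lambda^{k+1})-D(\lambda^k)\ge\xi\delta\alpha_k$ for all $k\ge0$. Since $\sum_k\alpha_k=\infty$, this contradicts $D(\lambda^k)\le D(\mu)$. ∎

## 3. Variants and Assumptions

The proof is complete. This section relates its conclusion and hypotheses to those of [9].

### 3.1. Allocation, Selection, and Bundle Management

Each of the three methods in [9], with the lower bound on the radii prescribed in [9, (17) and (38)], is an instance of Algorithm A.

- *Static allocation* [9, Algorithms 2 and 3]. A queued point creates one task per worker. That task consists of the worker's scenarios and is open only to that worker.
- *Dynamic allocation* [9, Algorithm 4]. A queued point creates one task per scenario, open to all workers.
- *The synchronous method* [9, Algorithm 1]. Take $\bar\Lambda=1$ and a single worker, with one task covering all scenarios.

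Step 3 permits first-in-first-out, last-in-first-out, or any other selection rule. Step 4 permits testing the best completed entry, as is done in [9]. Theorem 2.3 therefore contains [9, Theorems 2.4 and 3.3] and their extension to dynamic allocation. It also allows $\xi\in(0,1)$ in place of $\xi\in(0,1/2)$.

One may even delete every cut at a serious step. While some scenario has no cut, read the model as $+\infty$, so that every point of the trust region solves (4) and every test fails. Lemma 2.1 and (7) are unaffected. In an endless major iteration, the model is finite once one of that major iteration's own trial points has been tested, and the proof of Lemma 2.2 applies from then on.

### 3.2. Termination

In [9], the subproblem solutions are taken to be vertices of $\operatorname{conv}(G_j)$. There are finitely many of these, because $G_j$ is a finite union of polytopes. Under that convention, Lemma 2.2 excludes endless major iterations, which recovers [9, Lemmas 2.2 and 3.1]. With $\epsilon=0$, the algorithm then either stops at a maximizer or produces infinitely many centers with $D(\lambda^k)\to z_{LD}$.

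If $\epsilon>0$ and $z_{LD}<\infty$, the algorithm stops after finitely many iterations, whichever optimal solutions the workers return. Otherwise $v_{k,l}>\epsilon$ throughout. By Lemma 2.2 there would then be infinitely many serious steps, each gaining at least $\xi\epsilon$.

### 3.3. Replies and Radii

Two of our hypotheses do not appear in the listing of [9, Algorithm 2]. Neither can simply be dropped.

The first is that jobs are answered. Under static allocation, one worker that never replies prevents every test, and the center stays at $\lambda^0$.

The second is the lower bound on the radii. It is part of the update formula [9, (38)], but the listing allows any radius in $(0,\Delta_{k,l}]$ after a failed test. The following example shows that the theorem is false with that freedom.

**Example 3.1.** Take $N=2$, $p_1=p_2=1/2$, $c=-2$, $q_1=q_2=0$, $H_1=1$, $H_2=-1$, $G_1=\{0,1\}\times\{0\}$, and $G_2=\{(0,0)\}$. Then $D(\lambda)=\min\{0,\lambda-1\}$ and $z_{LD}=0$.

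Use one worker per scenario, first-in-first-out selection, $\bar\Lambda=2$, $\underline\Pi=1$, and $\epsilon=0$. Let the workers reply alternately, one per iteration, so that every second iteration tests the oldest entry. Start from $\lambda^0=0$ with radius $1/4$. Discard nothing, halve the radius after each failed test, and otherwise leave it unchanged.

As long as all evaluated points are below $1$, the model is $\lambda-1$. The trial point is then the center plus the radius, and the predicted increase equals the radius. After two iterations, the center is $a=1/4$, the radius is $r=1/4$, and the queue holds a single point $b\le a$. From such a state, the next four iterations do the following:

1. Queue $a+r$.
2. Reject $b$ and halve the radius.
3. Queue $a+r/2$.
4. Accept $a+r$.

The same state recurs with $(a,r,b)$ replaced by $(a+r,\ r/2,\ a+r/2)$. All trial points stay below $3/4$, and the centers tend to $3/4$. Hence $D(\lambda^k)\to-1/4<z_{LD}$.

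## 4. Summary and Directions of Future Work

Once the queue is known to advance, convergence of the asynchronous BTR method follows from inequalities (6) and (7). The first shows that the predicted increase vanishes if the center stops moving. The second shows that it is at least of order $1/k$ while an optimality gap persists.

The argument uses only that each $D_j$ is finite and concave on $\mathbb R^n$, and that each cut is an affine majorant that is exact where it was computed. Theorem 2.3 therefore holds for any finite sum of such functions with exact supergradient oracles.

Our analysis, like that of [9], does not cover inexact subproblem solutions or the deletion of cuts between serious steps. The rule in [10] allows some deletions of this kind. They destroy the monotonicity of the models, and it would be interesting to find an equally short proof that accommodates them.
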